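\documentclass[12pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Prob}{\mathbf{P}}
\newcommand{\tO}{\tilde{O}}
\newcommand{\hg}{\hat{g}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\lmin}{\lambda_{\min}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\spn}{\operatorname{span}}

\title{The Price of Normalization:\\ Tight Bounds on the Evasion of Saddle Points}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Normalized gradient descent with occasional Gaussian noise (Saddle-NGD) was shown by \citet{levy} to reach the basin of a local minimum in $\tO(d^3)$ iterations. For plain gradient descent, the dependence on the dimension $d$ was later reduced to $\mathrm{polylog}(d)$. We show that no tuning achieves this for Saddle-NGD. With the best learning rate, noise level and noise period, the worst-case time to visit an approximate local minimum is $\exp(\Theta(\sqrt{\log\kappa\,\log d}))$, where $\kappa$ is the ratio of smoothness to negative curvature. The cause is a noise threshold, which we also determine. At learning rate $\eta$, the noise level needed to evade saddles in polynomial time is $\exp(-\Theta(\log^2(1/\eta)/\log\kappa))$. Below it, a smooth strict-saddle function of five variables can trap the iterates.
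\end{abstract}

\section{Introduction}
Normalized Gradient Descent (NGD) moves a fixed distance $\eta$ against the gradient in every round. Its steps do not shrink when the gradient does, so it is a natural method for getting away from saddle points. \citet{levy} analyzed a version called Saddle-NGD, which adds Gaussian noise of level $\theta$ once every $N_0$ rounds. With $\theta=\tilde\Theta(\eta)$ and $N_0=\tilde\Theta(\eta^{-1/2})$, it reaches the basin of a local minimum of a strict-saddle function on $\R^d$ in $\tO(d^3)$ iterations. This compared favorably with $\tO(d^4)$ for the noisy Gradient Descent (GD) of \citet{ge}.

Soon afterwards, \citet{jin} showed that perturbed GD needs only $O(\log^4 d)$ iterations. A random perturbation of bounded norm has a component of order $1/\sqrt d$ along the direction of escape, and for GD the size of this component affects the running time only through its logarithm. One might expect the same of Saddle-NGD, whose steps near a saddle are longer than those of GD.

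This paper shows that the expectation is false, and finds the correct rate. Normalization creates a threshold on the noise level,
\[
\theta=\exp\Big(-\Theta\big(\log^2(1/\eta)/\log\kappa\big)\Big).
\]
Above the threshold, saddles are evaded in time polynomial in $1/\eta$. Below it, the iterates can be held next to a saddle by an attracting cycle. The noise level $\tilde\Theta(\eta)$ of \citet{levy} can therefore be lowered past every fixed power of $\eta$, but not arbitrarily. In high dimension the noise level has to be small, so the threshold forces a small learning rate. The resulting optimal running time is
\[
\exp\Big(\Theta\big(\sqrt{\log\kappa\,\log d}\big)\Big).
\]
Thus $d^3$ improves to $d^{o(1)}$, yet every tuning of Saddle-NGD is slower than perturbed GD by more than any power of $\log d$.

\subsection{Related Work}
The best bounds for finding approximate local minima with gradients are logarithmic in $d$ \citep{zhang}, and a factor $\log d$ is necessary \citep{simchowitz}. Without noise, randomly initialized GD avoids strict saddles almost surely \citep{lee}, but may need exponential time \citep{du}. For Saddle-NGD we know of no improvement on the $\tO(d^3)$ bound, and of no lower bound beyond those that hold for all first-order methods.

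\citet{murray} proved that continuous-time NGD leaves a nondegenerate saddle in a time independent of the dimension, and left the discrete-time dynamics for future work. \citet{arora} showed that discrete NGD on a positive definite quadratic approaches an orbit of period two, and studied NGD with noise of size $\eta^{100}$ near a manifold of minimizers. \citet{schaeffer} gave examples in which GD with a critical step size maps an open set onto the stable manifold of a saddle. Added noise is not absorbed there, since the saddle remains unstable.

Our proofs draw on three known ideas. Comparing two nearby trajectories, to show that the set of stuck points is thin, is due to \citet{jin}. On quadratics, our potential function has the form of the two-step energy for threshold networks \citep{goles}; see \citet{litman} for a related functional for GD. Prescribing derivatives along a cycle so that the linearized return map vanishes is used by \citet{li} to trap the subgradient method on a nonsmooth function. In our setting the Hessian is almost constant along the cycle and has a negative eigenvalue throughout, and this constraint is the source of the threshold.

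\section{Setting and Assumptions}
Fix positive constants $\beta,\rho,B,\nu,\gamma$ with $\kappa:=\beta/\gamma\ge2$. They do not depend on $d$ or $\eta$. A function $f:\R^d\to\R$ together with a starting point $x_0$ is \emph{admissible} if $f(x_0)-\inf f\le B$ and, for all $x,x'$,
\[
\|\nabla f(x)-\nabla f(x')\|\le\beta\|x-x'\|,\qquad
\|\nabla^2 f(x)-\nabla^2 f(x')\|\le\rho\|x-x'\|.
\]
Norms are Euclidean or spectral, and logarithms are natural. The goal is to visit a \emph{$(\nu,\gamma)$-minimum}, meaning a point $x$ with
\[
\|\nabla f(x)\|<\nu\quad\text{and}\quad\lmin(\nabla^2f(x))>-\gamma .
\]
This is the setting of \citet{jin}, with separate tolerances for the two conditions.

\paragraph{Strict-Saddle Property:} For the functions considered by \citet{ge} and \citet{levy}, such a point lies in the basin of a true local minimum.

\begin{definition}[Strict-saddle]\label{def:strict}
The function $f$ is $(\alpha,\gamma,\nu,r)$-strict-saddle if every $(\nu,\gamma)$-minimum is within distance $r$ of a local minimum $x^*$ such that $f$ is $\alpha$-strongly convex on the ball of radius $2r$ around $x^*$.
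\end{definition}

\section{Saddle-NGD and Main Results}
Write $G(x)=x-\eta\nabla f(x)/\|\nabla f(x)\|$ for one NGD step. Where the gradient vanishes, its direction is taken to be a fixed unit vector. Algorithm~\ref{alg} is Saddle-NGD with its three parameters left free. We denote by $\tau$ the first $t$ for which $x_t$ is a $(\nu,\gamma)$-minimum.

\begin{algorithm}[h]
\caption{Saddle-NGD \citep{levy}}\label{alg}
\begin{algorithmic}
\STATE \textbf{Input}: $x_0$, learning rate $\eta>0$, noise level $\theta\ge0$, noise period $N_0\ge1$
\FOR{$t=0,1,2,\ldots$}
\STATE Draw $\xi_t\sim\mathcal N(0,I_d)$ if $N_0$ divides $t$, and set $\xi_t=0$ otherwise
\STATE $x_{t+1}=G(x_t)+\theta\xi_t$
\ENDFOR
\end{algorithmic}
\end{algorithm}

Our main theorem gives the dependence on the dimension under optimal tuning.

\begin{theorem}\label{thm:main}
Let $\kappa\ge200$ and $S=\sqrt{\log\kappa\,\log d}$.
\begin{enumerate}
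\item[(i)] There are constants $\beta,\rho,B,\nu,\gamma$ with $\beta/\gamma=\kappa$ such that the following holds for all large $d$. For every choice of $\eta,\theta,N_0$, there is an admissible instance on $\R^d$ with $\Prob(\tau>e^{S/300})\ge0.99$.
\item[(ii)] For all constants $\beta,\rho,B,\nu,\gamma$ with $\beta/\gamma=\kappa$ and all large $d$, the choice $\eta=e^{-100S}$, $\theta=1/d$, $N_0=\lfloor\eta^{-1/2}\rfloor$ gives $\E\tau\le e^{400S}$ on every admissible instance on $\R^d$.
\end{enumerate}
\end{theorem}

It follows from two results that locate the noise threshold. Define
\[
\theta_-=\exp\Big(-10^{4}\,\frac{\log^2(1/\eta)}{\log\kappa}\Big),\qquad
\theta_+=\exp\Big(-10^{-4}\,\frac{\log^2(1/\eta)}{\log\kappa}\Big).
\]
We have not tried to optimize the numerical constants.

\begin{theorem}[Below the threshold]\label{thm:trap}
For every $\kappa\ge200$ there are constants $\alpha,\beta,\gamma,\nu,r,\rho,B$ and $\eta_0\le1$, with $\beta/\gamma=\kappa$, such that the following holds. For every $\eta\le\eta_0$ there is an admissible instance $(f,x_0)$ on $\R^5$, where $f$ is $C^\infty$, $(\alpha,\gamma,\nu,r)$-strict-saddle and $|f|\le B$, for which every sequence
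\[
x_{t+1}=G(x_t)+\zeta_t,\qquad\|\zeta_t\|\le\theta_-,
\]
satisfies $\lmin(\nabla^2f(x_t))\le-\gamma$ for all $t$ and never comes within distance $r$ of a local minimum. In particular, if $\theta\le\theta_-^2$, then for all $N_0$ and $T$,
\[
\Prob(\tau\le T)\le10\,T\exp(-\theta_-^{-2}/10).
\]
\end{theorem}

\begin{theorem}[Above the threshold]\label{thm:escape}
There is $\eta_1>0$, depending only on $\beta,\gamma,\rho,\nu$, such that if
\[
\eta\le\eta_1,\qquad\theta_+\le\theta\le\eta^2/\sqrt d,\qquad\log^4(1/\eta)\le N_0\le\eta^{-1/2},
\]
then $\E\tau\le4(B+1)/(\rho\eta^{3})$ on every admissible instance on $\R^d$.
\end{theorem}

The upper bounds apply to all the functions of \citet{levy}, and the function in Theorem~\ref{thm:trap} meets all of his assumptions. The threshold is therefore tight within his class. The instances in Theorem~\ref{thm:main}(i) are $\|x\|^2/2$ and strict-saddle functions of one or five of the coordinates. They are strict-saddle in the sense of \citet{jin}, which allows non-isolated minima. They lie outside the narrower class of \citet{levy}, which requires $f$ to be bounded and strongly convex around its minima in all $d$ directions.

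\medskip\noindent\textbf{Notation:} From here on, $O(\cdot)$ and $\Omega(\cdot)$ hide constants that depend only on $\beta,\gamma,\rho,\nu$, and $\tO(\cdot)$ also hides powers of $\log(1/\eta)$. Nothing hidden depends on $d$. A vector or matrix is $O(s)$ if its norm is. Outside Appendix~\ref{app:main}, $\eta$ is assumed to be small enough in terms of these constants.

\section{Analysis Overview}
The analysis rests on three lemmas. For a point $z$, let $z_0=z$ and $z_{t+1}=G(z_t)$ be its noiseless orbit. Write $g_t=\nabla f(z_t)=m_t\hg_t$, where $m_t=\|g_t\|$ and $\hg_t$ is the unit vector used by $G$.

Near a saddle, NGD does not decrease $f$ monotonically. The first lemma provides a substitute, which decreases unless the gradient is tiny or the step is almost exactly reversed.

\begin{lemma}\label{lem:potential}
Let $\Phi(x)=f(x)-\frac\eta2\|\nabla f(x)\|$. Along every orbit,
\[
\Phi(z_{t+1})\le\Phi(z_t)-\frac\eta4\,m_{t+1}\|\hg_t+\hg_{t+1}\|^2+\frac{\rho\eta^3}{12}.
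\]
\end{lemma}

Define the \emph{dissipation} over one noise period, and a target value for it:
\[
\D(z)=\frac\eta4\sum_{t=0}^{N_0-1}m_{t+1}\|\hg_t+\hg_{t+1}\|^2,\qquad\Delta=\rho\eta^{5/2}.
\]
Call $z$ \emph{stuck} if it is not a $(\nu,\gamma)$-minimum and $\D(z)<\Delta$. The second lemma says that the set of stuck points is thin.

\begin{lemma}\label{lem:thin}
Let $N_0\ge\log^4(1/\eta)$. For every ball $U$ of radius $4\eta^2$ there is a unit vector $e$ such that any two stuck points $z,z'\in U$ with $z-z'$ parallel to $e$ satisfy $\|z-z'\|\le\theta_+$.
\end{lemma}

The third lemma constructs a short cycle, in a region of negative curvature, that erases small perturbations to first order. Here $DG$ is the Jacobian of $G$.

\begin{lemma}\label{lem:cycle}
For every $\kappa\ge200$ there are $\alpha,\beta,\gamma,\nu,r,\rho,B$, with $\beta/\gamma=\kappa$ and $r\le1/4$, such that the following holds for every small $\eta$. There is an $(\alpha,\gamma,\nu,r)$-strict-saddle $C^\infty$ function $f:\R^5\to[-B/2,B/2]$, with $\beta$-Lipschitz gradient and $\rho$-Lipschitz Hessian, for which $G$ has a periodic orbit $c_0,\ldots,c_{P-1}$ such that:
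\begin{enumerate}
\item[(a)] $P\le40\log(1/\eta)/\log\kappa$, and $\|\nabla f(c_j)\|\ge\eta^8$ for all $j$;
\item[(b)] $\lmin(\nabla^2f)\le-\gamma$ at all points within distance $1/2$ of the orbit;
\item[(c)] the matrix $M=DG(c_{P-1})\cdots DG(c_0)$ satisfies $M^2=0$.
\end{enumerate}
\end{lemma}

The complete proofs of the theorems are in Appendices~\ref{app:main}--\ref{app:escape}. Here is an outline.

\begin{proof}[Proof sketch of Theorems~\ref{thm:main}--\ref{thm:escape}]
By Lemma~\ref{lem:thin}, noise of level $\theta\ge\theta_+$ lands on a stuck point with probability below $1/2$. By Lemma~\ref{lem:potential}, $\Phi$ then drops by $\Omega(\Delta)$ per period on average until a $(\nu,\gamma)$-minimum is found. This gives Theorem~\ref{thm:escape}. Each step along the cycle of Lemma~\ref{lem:cycle} magnifies errors by at most $\mathrm{poly}(1/\eta)$, so the cycle tolerates perturbations of size $\eta^{O(P)}$. This gives Theorem~\ref{thm:trap}. Finally, noise of level above $d^{-1/3}$ throws the iterates far away from the minimum of a quadratic. For smaller noise, avoiding the trap requires $\log(1/\eta)=\Omega(S)$, and then traveling a unit distance takes $e^{\Omega(S)}$ steps.
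\end{proof}

\section{Analysis}
We prove the three lemmas in turn. Wherever $g=\nabla f(x)\ne0$, with $\hg=g/\|g\|$,
\begin{equation}\label{eq:jac}
DG(x)=I-\frac{\eta}{\|g\|}(I-\hg\hg^\top)\nabla^2f(x).
\end{equation}
On a convex set where $\|\nabla f\|\ge m>0$, the maps $1/\|g\|$ and $\hg\hg^\top$ are Lipschitz with constants $\beta/m^2$ and $2\beta/m$. On such a set,
\begin{equation}\label{eq:lip}
DG\text{ is Lipschitz with constant }\eta\,(3\beta^2/m^2+\rho/m).
\end{equation}

\subsection{The Potential}
\begin{proof}[Proof of Lemma~\ref{lem:potential}]
The function $\varphi(s)=f(z_t-s\hg_t)$ has a $\rho$-Lipschitz second derivative. Hence the trapezoid rule for $\int_0^\eta\varphi'$ has error at most $\rho\eta^3/12$, that is,
\[
f(z_{t+1})-f(z_t)\le-\frac\eta2\big(m_t+m_{t+1}\hg_t^\top\hg_{t+1}\big)+\frac{\rho\eta^3}{12}.
\]
Subtract $\frac\eta2(m_{t+1}-m_t)$ from both sides, and use $1+\hg_t^\top\hg_{t+1}=\frac12\|\hg_t+\hg_{t+1}\|^2$.
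\end{proof}

\subsection{Evading a Saddle}
\subsubsection*{Intuition}
An orbit that dissipates little behaves in one of two ways. It may bounce between two almost fixed points. Then the two-step map is close to a fixed symmetric matrix of norm greater than one, and nearby orbits separate as in the power method.

Otherwise, the gradient is tiny on at least every second step, and the effective step size $\eta/\|g_t\|$ on those steps is polynomially large. Other directions may now outgrow the direction of negative curvature, but only by a factor $O(\kappa)$ per step. They need a lead of $\mathrm{poly}(1/\eta)$ before they can interfere with it. This leaves about $\log(1/\eta)/\log\kappa$ steps, of which half multiply the separation by $\mathrm{poly}(1/\eta)$.

\subsubsection*{Analysis}
We prove Lemma~\ref{lem:thin}. Let $W=\lceil\log^3(1/\eta)\rceil$, so that $W<N_0$, and let $\mu=\eta^{9/8}$.

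\paragraph{Part 0: Orbits of stuck points.} Let $z$ be stuck. Since $\D(z)<\Delta$,
\begin{equation}\label{eq:stuck}
m_{t+1}\|\hg_t+\hg_{t+1}\|^2\le4\rho\eta^{3/2}\qquad(0\le t\le W).
\end{equation}
Recall that $\|g_{t+1}-g_t\|\le\beta\eta$. If $m_t>3\beta\eta$, then $m_{t+1}\ge2\beta\eta$ and $\hg_t^\top\hg_{t+1}\ge0$. The left side of \eqref{eq:stuck} would then be at least $4\beta\eta$, which is impossible. So $m_t\le3\beta\eta<\nu$ for $t\le W$. As $z$ is not a $(\nu,\gamma)$-minimum, we get $\lmin(\nabla^2f(z))\le-\gamma$.

Since $z_{t+2}-z_t=-\eta(\hg_t+\hg_{t+1})$, Equation~\eqref{eq:stuck} also gives
\begin{equation}\label{eq:bounce}
m_{t+1}\ge\mu\quad\Longrightarrow\quad\|\hg_t+\hg_{t+1}\|=O(\eta^{3/16}),\quad\|z_{t+2}-z_t\|=O(\eta^{19/16}).
\end{equation}
Define $a_t(z)=\max\{\mu,\min\{m_t,m_{t+1}\}\}$. If $m_{t+1}<\mu$, then $a_t=a_{t+1}=\mu$. Otherwise $|a_{t+1}-a_t|\le|m_{t+2}-m_t|=O(\eta^{19/16})$ by \eqref{eq:bounce}. Since $19/16>9/8$,
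\begin{equation}\label{eq:slow}
|a_t(z)-a_0(z)|\le\mu\qquad(0\le t\le W).
\end{equation}

We may assume that $U$ contains a stuck point. There are two cases. In both, $z,z'\in U$ are stuck points, primes refer to the orbit of $z'$, and $\delta_t=z_t-z_t'$.

\paragraph{Part 1: Some stuck $z^*\in U$ has $a_0(z^*)\ge4\mu$.} Stars refer to the orbit of $z^*$. On $U$ we have $\|\nabla f\|\ge3\mu$, so $\|DG\|=O(\eta^{-1/8})$ there and $\|z_1-z_1^*\|=O(\eta^{15/8})$. Hence $a_0(z)\ge3\mu$. By \eqref{eq:slow}, $m_t\ge2\mu$ for all $t\le W+1$. By \eqref{eq:bounce}, for $t\le W$ the point $z_t$ lies in the ball $U_{t\bmod2}$, where $U_i$ has center $z_i^*$ and radius $R=\tO(\eta^{19/16})$. The same holds for $z_t'$.

Let $H=\nabla^2f(z^*)$, $n=\hg_0^*$, $\Pi=I-nn^\top$ and $A=\Pi H\Pi$. We have $g_1^*-g_0^*=-\eta Hn+O(\eta^2)$, and $\hg_1^*=-n+O(\eta^{3/16})$, and $m_1^*=O(\eta)$. Therefore
\[
Hn=\lambda n+O(\eta^{3/16}),\qquad\lambda=(m_0^*+m_1^*)/\eta>0 .
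\]
It follows that $H=A+\lambda nn^\top+O(\eta^{3/16})$. Thus $\lmin(A)\le-\gamma/2$ and $\Pi H=A+O(\eta^{3/16})$.

Put $h_i=\eta/m_i^*\ge1/(3\beta)$ for $i=0,1$. On $U_i$ the gradient has norm at least $m_i^*/2$. Since $R/\mu=\tO(\eta^{1/16})$, Equations~\eqref{eq:jac} and \eqref{eq:lip} give
\begin{equation}\label{eq:model}
DG=I-h_iA+h_i\,\tO(\eta^{1/16})\qquad\text{throughout }U_i.
\end{equation}
The matrix $Q=(I-h_1A)(I-h_0A)$ is symmetric, and
\[
\|Q\|\ge\Big(1+\frac{h_0\gamma}2\Big)\Big(1+\frac{h_1\gamma}2\Big)\ge\max\Big\{\frac{h_0h_1\gamma^2}4,\ 1+\frac1{3\kappa}\Big\}.
\]
Let $e$ be a unit eigenvector of $Q$ whose eigenvalue has modulus $\|Q\|$. Integrate \eqref{eq:model} along the segments $[z_t',z_t]$, and note that $\|I-h_iA\|\le4\beta h_i$. For $2j+2\le W$ this yields
\[
\delta_{2j+2}=(Q+F_j)\delta_{2j},\qquad\|F_j\|\le h_0h_1\tO(\eta^{1/16})\le\frac{\|Q\|}{4W}.
\]
Take $j=\lfloor W/2\rfloor$. Expanding the product gives
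\[
\|\delta_{2j}-Q^j\delta_0\|\le\Big(\big(1+\tfrac1{4W}\big)^j-1\Big)\|Q\|^j\|\delta_0\|\le\tfrac12\|Q\|^j\|\delta_0\|.
\]
If $\delta_0$ is parallel to $e$, then $\frac12\|Q\|^j\|\delta_0\|\le\|\delta_{2j}\|\le2R$. Hence $\|\delta_0\|\le\exp(-\Omega(\log^3(1/\eta)))\le\theta_+$.

\paragraph{Part 2: Every stuck $z\in U$ has $a_0(z)<4\mu$.} By \eqref{eq:slow}, the orbit of every such point satisfies
\begin{equation}\label{eq:tiny}
\min\{m_t,m_{t+1}\}\le5\mu\qquad(0\le t\le W).
\end{equation}
Fix a stuck $z^*\in U$. Let $e$ be a unit eigenvector of $\nabla^2f(z^*)$ with eigenvalue $-\tilde\gamma\le-\gamma$. Up to time $W+1$, all orbits from $U$ stay within $\tO(\eta)$ of $z^*$. For any two points $x,x'$ in this range,
\begin{equation}\label{eq:ecomp}
e^\top(\nabla f(x)-\nabla f(x'))=-\tilde\gamma\,e^\top(x-x')+\tO(\eta)\|x-x'\|.
\end{equation}

We first show that the orbit of a stuck point hardly moves along $e$:
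\begin{equation}\label{eq:flat}
|e^\top\hg_t|=O(\eta^{1/6})\qquad(0\le t\le W).
\end{equation}
Let $b=e^\top\hg_t$. We may change the sign of $e$, so assume $b\ge\eta^{1/6}$. By \eqref{eq:ecomp},
\[
e^\top g_{t+1}=m_tb+\tilde\gamma\eta b+\tO(\eta^2)\ge\gamma\eta b/2 .
\]
So $m_{t+1}\ge\gamma\eta b/2$, and $e^\top\hg_{t+1}>0$ implies $\|\hg_t+\hg_{t+1}\|\ge b$. Now \eqref{eq:stuck} gives $b^3=O(\eta^{1/2})$, which proves \eqref{eq:flat}. Summing over steps,
\begin{equation}\label{eq:esmall}
|e^\top\delta_t|=\tO(\eta^{7/6})\qquad(0\le t\le W).
\end{equation}

Suppose that $\delta_0\neq0$ is parallel to $e$, and let $L=\lfloor\log(1/\eta)/(48\log4\kappa)\rfloor$. We show by induction that
\begin{equation}\label{eq:cone}
|e^\top\delta_t|\ge(4\kappa)^{-t}\|\delta_t\|\ge\eta^{1/48}\|\delta_t\|>0\qquad(0\le t\le L).
\end{equation}
Assume this for some $t<L$. By \eqref{eq:ecomp} we have $g_t\ne g_t'$, so $k_t=\eta/\max\{m_t,m_t'\}$ is finite. By symmetry assume $m_t\ge m_t'$. The identity $m_t(\hg_t-\hg_t')=(g_t-g_t')+(m_t'-m_t)\hg_t'$ gives
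\[
\delta_{t+1}=\delta_t-k_t\big[(g_t-g_t')+(m_t'-m_t)\hg_t'\big].
\]
Both $\|g_t-g_t'\|$ and $|m_t'-m_t|$ are at most $\beta\|\delta_t\|$, so $\|\delta_{t+1}\|\le(1+2\beta k_t)\|\delta_t\|$. By \eqref{eq:ecomp}, \eqref{eq:flat} and the induction hypothesis,
\begin{equation}\label{eq:grow}
|e^\top\delta_{t+1}|\ge(1+\gamma k_t)|e^\top\delta_t|-k_t\,O(\eta^{1/6})\|\delta_t\|\ge\Big(1+\frac{\gamma k_t}2\Big)|e^\top\delta_t|.
\end{equation}
Since $(1+\gamma k_t/2)/(1+2\beta k_t)\ge1/(4\kappa)$, the induction is complete.

By \eqref{eq:esmall} and \eqref{eq:cone}, $\|\delta_t\|=\tO(\eta^{55/48})\le\mu/\beta$ for $t\le L$, because $\mu=\eta^{54/48}$. So $|m_t-m_t'|\le\mu$. By \eqref{eq:tiny}, at least $\lfloor L/2\rfloor$ of the times $t<L$ then have $\max\{m_t,m_t'\}\le6\mu$. At each of these times $\gamma k_t/2\ge\gamma\eta^{-1/8}/12\ge\eta^{-1/9}$. Multiplying the inequalities \eqref{eq:grow} and using $|e^\top\delta_L|\le1$, we obtain
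\[
\|\delta_0\|\le\eta^{\lfloor L/2\rfloor/9}\le\exp\Big(-\frac{\log^2(1/\eta)}{900\log4\kappa}\Big)\le\theta_+ .
\]
The last step uses $\log4\kappa\le3\log\kappa$. This proves Lemma~\ref{lem:thin}.\qed

\subsection{A Saddle That Traps}
\subsubsection*{Intuition}
The construction realizes the second behavior above. It has one direction $y$ of curvature $-1$, two directions $v_1,v_2$ of curvature $K\gg1$, and two flat directions $u_1,u_2$. NGD ignores the size of the gradient, so tiny modifications of $f$ can steer it around a polygon in the flat plane.

The first six steps of the cycle erase every error except the one in $y$. A weak mixed derivative then copies this error into $v_1$. On the following steps the copy grows about $K$ times faster per step than the original. After $O(\log(1/\eta)/\log K)$ steps it is so far ahead that a second weak mixed derivative can use it to cancel the original exactly. The next lap erases the copy.

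\subsubsection*{Analysis}
We prove Lemma~\ref{lem:cycle}. Let $K=\kappa/20\ge10$, $\beta=2K$ and $\alpha=\gamma=1/10$. Points of $\R^5$ are written $(y,v_1,v_2,u_1,u_2)$, and the basis vectors are $e_y,e_{v_1},e_{v_2},e_{u_1},e_{u_2}$.

\paragraph{Part 0: The base function.} Let $V=2-\cos u_1-\cos u_2\in[0,4]$ and
\[
f_0=\cos y+K(2-\cos v_1-\cos v_2)+\tfrac1{32}(1-\cos y)^2\,V .
\]
Its Hessian is block diagonal. The $v$-block has norm at most $K$, and the $(y,u)$-block has norm at most $2$. We have
\[
\partial_yf_0=-\sin y\,\big[1-\tfrac1{16}(1-\cos y)V\big],
\]
and the bracket is at least $1/2$. So every critical point has $y\equiv0$ or $y\equiv\pi$ modulo $2\pi$. In the first case $\partial_y^2f_0=-1$. In the second case $\sin v_i=\sin u_i=0$, and the Hessian is
\[
\diag(1-V/8,\pm K,\pm K,\pm1/8,\pm1/8).
\]
Hence each critical point either has $\lmin\le-1/8$, or is a local minimum with $y\equiv\pi$ and $\lmin=1/8$.

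Choose $r\le1/4$ so that $\nabla^2f_0\succeq\alpha I$ within distance $2r$ of these minima. The points that have $\lmin\ge-\gamma$ and are at distance at least $r$ from the minima form a closed periodic set without critical points. So $\|\nabla f_0\|\ge\nu$ on this set for some $\nu>0$, and $f_0$ is $(\alpha,\gamma,\nu,r)$-strict-saddle. We also record that
\begin{equation}\label{eq:slab}
\partial_y^2f_0=-\cos y+\tfrac1{16}(1-\cos y)(1+2\cos y)V\le-1+y^2\le-\tfrac34\qquad(|y|\le\tfrac12).
\end{equation}

\paragraph{Part 1: The cycle.} Put
\[
\sigma=\eta^3,\qquad\ell=\sqrt{\eta^2-\sigma^2/4},\qquad\Lambda=\frac{\log(1/\eta)}{\log\kappa},\qquad k=\lceil15\Lambda\rceil+1 .
\]
Write $[s,s']$ for the point $(0,0,0,s,s')$. The cycle begins with
\begin{align*}
c_0&=[0,0],&c_1&=[\sigma/2,0]+\ell e_{v_1},&c_2&=[\sigma,0],\\
c_3&=[\eta+\sigma,0],&c_4&=[\eta+\sigma,\eta],&c_5&=[\eta+\sigma/2,\eta]+\ell e_{v_2}.
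\end{align*}
The remaining $2k$ points $c_6,\ldots,c_{P-1}$ are, in order,
\[
[\eta,\eta],\ [\eta,2\eta],\ \ldots,\ [\eta,k\eta],\ [0,k\eta],\ \ldots,\ [0,2\eta],\ [0,\eta].
\]
So $P=2k+6\le40\Lambda$, as $\Lambda\ge1$. Indices are taken modulo $P$. Consecutive points are at distance exactly $\eta$, so $n_j=(c_j-c_{j+1})/\eta$ is a unit vector.

Call $c_1$ and $c_5$ \emph{tips}, and the other points \emph{bases}. At a base, $\nabla f_0=0$ and $\nabla^2f_0=\diag(-1,K,K,0,0)$. At the tip $c_1$, the gradient is $K\sin\ell\cdot e_{v_1}$ and the Hessian is $\diag(-1,K\cos\ell,K,0,0)$. At $c_5$ the same holds with $v_1$ and $v_2$ exchanged.

We modify $f_0$ so that
\begin{equation}\label{eq:jets}
\nabla f(c_j)=\begin{cases}\eta^8n_j&\text{at bases},\\K\eta\,n_j&\text{at tips},\end{cases}
\qquad\nabla^2f(c_j)=\nabla^2f_0(c_j)+E_j .
\end{equation}
With $h=\eta^{-7}$ and $X=e_ye_{v_1}^\top+e_{v_1}e_y^\top$, the nonzero matrices $E_j$ are
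\[
E_2=h^{-1}e_{u_2}e_{u_2}^\top,\qquad E_3=h^{-1}e_{u_1}e_{u_1}^\top,\qquad E_6=aX,\qquad E_{P-1}=a'X,
\]
where
\begin{equation}\label{eq:aprime}
a=\eta^4,\qquad a'=-\frac{(1+h)^{2k}}{h^2\,a\,(hK-1)^{2k-2}} .
\end{equation}
We have $(hK-1)/(1+h)\ge K/2\ge\kappa^{0.3}$ and $2k-2\ge30\Lambda$. Therefore $|a'|\le4\eta^{-4}\kappa^{-9\Lambda}=4\eta^5\le\eta^4$.

To achieve \eqref{eq:jets}, let $b_j$ be the prescribed gradient at $c_j$ minus $\nabla f_0(c_j)$. Then $\|b_j\|=\eta^8$ at bases, and $\|b_j\|\le K(\ell-\sin\ell)+K\sigma/2\le K\eta^3$ at tips. Let $R_j=\sigma/3$ at bases and $R_j=\eta/4$ at tips. The balls with centers $c_j$ and radii $R_j$ are disjoint, and
\[
\|b_j\|\le R_j^2,\qquad\|E_j\|\le R_j .
\]
Fix a smooth function $\chi$ that is supported in the unit ball and equals $1$ near the origin, and set
\[
f(x)=f_0(x)+\sum_{j=0}^{P-1}\chi\Big(\frac{x-c_j}{R_j}\Big)\Big(b_j^\top(x-c_j)+\tfrac12(x-c_j)^\top E_j(x-c_j)\Big).
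\]
Then \eqref{eq:jets} holds. For $0\le i\le3$, the $i$-th derivative of the $j$-th summand has norm at most $CR_j^{3-i}$, with $C$ an absolute constant. The supports are disjoint, so $\|\nabla^2f\|\le\beta$, and $f$ and its third derivative are bounded in terms of $\kappa$ alone. This fixes $B$ and $\rho$.

All modifications lie in the slab $|y|\le\eta/4$. By \eqref{eq:slab}, $\partial_y^2f\le-1/2$ whenever $|y|\le1/2$. This proves (b). It also shows that $f$ is still $(\alpha,\gamma,\nu,r)$-strict-saddle, because the balls of radius $2r$ around the minima of $f_0$ are untouched. By \eqref{eq:jets}, $G(c_j)=c_{j+1}$, and (a) holds.

\paragraph{Part 2: The return map.} By \eqref{eq:jac}, the Jacobian $J_j=DG(c_j)$ is
\[
J_j=I-h_j(I-n_jn_j^\top)\nabla^2f(c_j),\qquad h_j=h\text{ at bases},\quad h_j=1/K\text{ at tips}.
\]
For $j\le5$ the Hessian is diagonal and $n_j\perp e_y$. So $J_j$ preserves both the line $\R e_y$ and the hyperplane $e_y^\perp$. We follow this hyperplane through the first six steps.
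\begin{itemize}
\item Both $n_0$ and $n_1$ lie in $\spn\{e_{v_1},e_{u_1}\}$. So $J_0$ and $J_1$ preserve $\R e_{v_2}$ and $\spn\{e_{v_1},e_{u_1},e_{u_2}\}$. Also $J_1e_{v_2}=(1-K/K)e_{v_2}=0$. Hence $J_1J_0$ maps $e_y^\perp$ into $\spn\{e_{v_1},e_{u_1},e_{u_2}\}$.
\item Since $n_2=-e_{u_1}$ and $n_3=-e_{u_2}$, the matrices $J_2$ and $J_3$ are diagonal, with $J_2e_{u_2}=0$ and $J_3e_{u_1}=0$. Hence $J_3J_2J_1J_0$ maps $e_y^\perp$ into $\R e_{v_1}$.
\item Both $n_4$ and $n_5$ are orthogonal to $e_{v_1}$. So $J_4$ preserves $\R e_{v_1}$, and $J_5e_{v_1}=0$.
\end{itemize}
Thus $J_5\cdots J_0$ vanishes on $e_y^\perp$ and maps $e_y$ to a multiple of itself.

For $6\le j\le P-1$, the vector $n_j$ lies in the $u$-plane. So $J_j$ preserves $\spn\{e_y,e_{v_1}\}$, where it acts as
\[
\begin{pmatrix}1+h&-h\epsilon_j\\-h\epsilon_j&1-hK\end{pmatrix},\qquad\epsilon_6=a,\quad\epsilon_{P-1}=a',\quad\epsilon_j=0\text{ otherwise}.
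\]
Consequently
\[
J_{P-2}\cdots J_6\,e_y=(1+h)^{2k-1}e_y-ha(hK-1)^{2k-2}e_{v_1}.
\]
After $J_{P-1}$ is applied, the coefficient of $e_y$ is $(1+h)^{2k}+h^2aa'(hK-1)^{2k-2}$, which is zero by \eqref{eq:aprime}. So $M$ vanishes on $e_y^\perp$ and maps $e_y$ into $e_y^\perp$. Hence $M^2=0$, which proves (c) and Lemma~\ref{lem:cycle}.\qed

\section{Discussion}
We have determined, up to constants in the exponent, both the least noise that Saddle-NGD needs and its best dependence on the dimension. The lower bounds concern Algorithm~\ref{alg}, whose learning rate is constant. The trap relies on a very large effective step size $\eta/\|\nabla f\|$, so it does not apply to variants that cap this quantity, such as gradient clipping. We do not know whether Theorem~\ref{thm:main}(i) remains true when the local minima must be strongly convex in all $d$ directions.

\appendix
\section{Proof of Theorem~\ref{thm:main}}\label{app:main}
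We use the following bound, obtained by a union bound over coordinates:
\begin{equation}\label{eq:gauss}
\Prob(\|\xi\|>s)\le10\exp(-s^2/10)\qquad\text{for }\xi\sim\mathcal N(0,I_5).
\end{equation}

\paragraph{Upper bound.} For $\eta=e^{-100S}$ we have $\theta_+=1/d$. Since $\eta\to0$ and $\eta=d^{-o(1)}$, the hypotheses of Theorem~\ref{thm:escape} hold for large $d$. It gives $\E\tau\le4(B+1)e^{300S}/\rho\le e^{400S}$.

\paragraph{Lower bound.} Take the constants of Theorem~\ref{thm:trap}, for which $\gamma=1/10$ and $\beta\ge20$, and put $w=\eta_0/32$. Enlarge $\rho$ and $B$ and reduce $\nu$, if necessary, so that $\rho\ge2/w$, $B\ge1$ and $\nu\le w/4$. The conclusion of Theorem~\ref{thm:trap} is unaffected. Let $T=\lceil e^{S/300}\rceil=d^{o(1)}$ and $\bar\eta=\max\{1,\eta\}$. We distinguish four cases.

\emph{Case 1: $\theta\ge\bar\eta\,d^{-1/3}$.} Let $f(x)=\|x\|^2/2$ and $\|x_0\|=1$. For $t\ge1$, the sum $\Xi_t=\sum_{s<t}\xi_s$ is an isotropic Gaussian with variance at least $1$ in each coordinate. By the Chernoff bound, $\Prob(\|\Xi_t\|<\sqrt d/2)\le e^{-d/4}$. So with probability at least $1-Te^{-d/4}$, for all $1\le t\le T$,
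\[
\|\nabla f(x_t)\|=\|x_t\|\ge\theta\|\Xi_t\|-1-\eta T\ge\bar\eta\,(d^{1/6}/2-1-T)\ge1 .
\]
Hence $\tau>T$.

In the other cases $\theta<\bar\eta\,d^{-1/3}$, and $f$ depends only on the first five coordinates. By \eqref{eq:gauss} with $s=d^{1/12}$, the following event has probability $1-o(1)$: in those coordinates, each perturbation $\theta\xi_t$ with $t<T$ has norm at most $\bar\eta\,d^{-1/4}$. The norms then sum to at most $\bar\eta\,d^{-1/5}$. We show that $\tau>T$ on this event.

\emph{Case 2: $\eta\le1/(2T)$.} Let $f$ be half the square of the first coordinate, and start that coordinate at $1$. Up to time $T$ it remains at least $1-1/2-d^{-1/5}\ge\nu$, and so does the norm of the gradient.

\emph{Case 3: $1/(2T)<\eta\le\eta_0$.} Here $\log(1/\eta)\le S/200$, so $\theta_-\ge d^{-1/4}$. Apply the function of Theorem~\ref{thm:trap} to the first five coordinates. They follow the recursion in that theorem, so $\lmin(\nabla^2f(x_t))\le-\gamma$ for all $t\le T$.

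\emph{Case 4: $\eta>\eta_0$.} Let $s_1=\eta_0/4$, $s_3=3\eta/2$ and $s_2=(s_1+s_3)/2\le7\eta/8$. As a function of the first coordinate, let $f$ be the convolution of $s\mapsto w\min\{|s-s_1|,|s-s_3|\}$ with the probability density $w^{-1}(1-|s|/w)_+$. Then
\[
f''(s)=2\sum_{i=1}^3(-1)^{i+1}\big(1-|s-s_i|/w\big)_+ ,
\]
and the three summands have disjoint supports. Also $f\ge0$ and $f(0)=ws_1\le1$, so $(f,0)$ is admissible. The inequality $|f'|<w/4$ holds only within $w/4$ of some $s_i$, and $|f''|\ge1$ within $w/2$ of each $s_i$. So $f$ is $(1,\gamma,\nu,w/4)$-strict-saddle as a function of one variable.

We have $f'=-w$ at $0$ and within distance $\eta/16$ of $\eta$, and $f'=w$ within distance $\eta/16$ of $2\eta$. The total perturbation is at most $\bar\eta\,d^{-1/5}\le\eta/16$ for large $d$. By induction, the first coordinate stays within $\eta/16$ of the sequence $0,\eta,2\eta,\eta,2\eta,\ldots$. So $\|\nabla f(x_t)\|=w\ge\nu$ for all $t\le T$.\qed

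\section{Proof of Theorem~\ref{thm:trap}}\label{app:trap}
Take $f$ from Lemma~\ref{lem:cycle}, and let $x_0=c_0$. Put $\Gamma=\eta^{-16}$, $J_t=DG(c_t)$ and $w_t=x_t-c_t$, with the index of $c_t$ taken modulo $P$. Within distance $1/\Gamma$ of the cycle, the gradient has norm at least $\eta^8/2$. By \eqref{eq:jac} and \eqref{eq:lip}, $\|J_t\|\le\Gamma-2$, and whenever $\|w_t\|\le1/\Gamma$,
\[
w_{t+1}=J_tw_t+q_t+\zeta_t,\qquad\|q_t\|\le\Gamma\|w_t\|^2 .
\]
Let $N=2P$ and $s=\Gamma^{-5N}$. By Lemma~\ref{lem:cycle}(a),
\[
\|\zeta_t\|\le\theta_-\le\eta^{224P}=\Gamma^{-7N}\le s .
\]
Suppose that $\|w_0\|\le s$. As long as $\|w_t\|\le1/\Gamma$, we have $\|w_{t+1}\|\le(\Gamma-1)\|w_t\|+s$. By induction, $\|w_t\|\le\Gamma^ts\le1/\Gamma$ for all $t\le N$. Unrolling the recursion over two laps gives
\[
w_N=M^2w_0+\sum_{t=0}^{N-1}J_{N-1}\cdots J_{t+1}(q_t+\zeta_t).
\]
Since $M^2=0$,
\[
\|w_N\|\le N\Gamma^N\big(\Gamma^{2N+1}s^2+\Gamma^{-7N}\big)=N\big(\Gamma^{1-2N}+\Gamma^{-N}\big)s\le s .
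\]
The argument therefore repeats on every block of $N$ steps, and $\|w_t\|\le\eta^{16}$ for all $t$. By Lemma~\ref{lem:cycle}(b), $\lmin(\nabla^2f)\le-\gamma$ within distance $1/4\ge r$ of every iterate. This region contains no local minimum.

Finally, let $\theta\le\theta_-^2$. By \eqref{eq:gauss}, each perturbation $\theta\xi_t$ exceeds $\theta_-$ in norm with probability at most $10\exp(-\theta_-^{-2}/10)$. A union bound over $t<T$ proves the last claim.\qed

\section{Proof of Theorem~\ref{thm:escape}}\label{app:escape}
Let $p_j=G(x_{jN_0})$ be the point to which the $j$-th perturbation is added, and let $z^{(j)}=p_j+\theta\xi_{jN_0}=x_{jN_0+1}$. Then $p_{j+1}=G^{N_0}(z^{(j)})$. Write $\E_j$ and $\Prob_j$ for conditioning on the perturbations before the $j$-th one.

By smoothness and $\theta\sqrt d\le\eta^2$,
\[
\E_j\Phi(z^{(j)})\le\Phi(p_j)+\tfrac12\beta\theta^2d+\tfrac12\eta\beta\theta\sqrt d\le\Phi(p_j)+\beta\eta^3 .
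\]
Now sum Lemma~\ref{lem:potential} over the period. Since $\beta\eta^3+N_0\rho\eta^3/12\le\Delta/4$,
\begin{equation}\label{eq:drift}
\E_j\Phi(p_{j+1})\le\Phi(p_j)-\E_j\D(z^{(j)})+\Delta/4 .
\end{equation}

Let $U$ be the ball of radius $4\eta^2$ around $p_j$. By Markov's inequality, $\Prob_j(z^{(j)}\notin U)\le1/16$. Take $e$ from Lemma~\ref{lem:thin}, and condition on the component of $\xi_{jN_0}$ orthogonal to $e$. For $z^{(j)}$ to be a stuck point of $U$, the standard Gaussian $e^\top\xi_{jN_0}$ must fall in an interval of length $\theta_+/\theta\le1$. Hence
\[
\Prob_j(z^{(j)}\text{ is stuck})\le\frac1{16}+\frac1{\sqrt{2\pi}}<\frac12 .
\]
Let $j^*$ be the first $j$ for which $z^{(j)}$ is a $(\nu,\gamma)$-minimum. A point that is neither stuck nor a $(\nu,\gamma)$-minimum has $\D\ge\Delta$. So on the event $\{j^*\ge j\}$ we have $\E_j\D(z^{(j)})\ge\Delta\big(\frac12-\Prob_j(j^*=j)\big)$. With \eqref{eq:drift} this gives
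\[
\E\big[(\Phi(p_{j+1})-\Phi(p_j))\,\mathbf 1_{\{j^*\ge j\}}\big]\le-\frac\Delta4\,\Prob(j^*\ge j)+\Delta\,\Prob(j^*=j).
\]
Sum over $j<n$. The left side telescopes and is at least $\inf\Phi-\Phi(p_0)$. Letting $n\to\infty$,
\[
\E[j^*+1]\le4+\frac4\Delta\big(\Phi(p_0)-\inf\Phi\big).
\]
By Lemma~\ref{lem:potential}, $\Phi(p_0)\le f(x_0)+\rho\eta^3/12$. The standard inequality $f-\inf f\ge\|\nabla f\|^2/(2\beta)$ gives $\inf\Phi\ge\inf f-\beta\eta^2/8$. Since $\tau\le(j^*+1)N_0$, we conclude that
\[
\E\tau\le\eta^{-1/2}\Big(4+\frac{4(B+O(\eta^2))}{\rho\eta^{5/2}}\Big)\le\frac{4(B+1)}{\rho\eta^3}.
\]
This proves the theorem.\qed

\end{document}
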